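# The number of clusters of generalized Dirichlet-process-means on high-dimensional uniform sources, and the rate of random greedy codes

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-means chooses the number of clusters through a penalty parameter $\lambda$, and this number has been linked to the rate-distortion curve in high dimension. We analyze it for the squared distance, a fixed $\lambda<1$, and $n\to\infty$ independent points. The points are uniform on the unit sphere in $\mathbb R^L$ or on normalized words of length $L$ over $q$ letters. For $q=2$, the Hamming radius corresponding to $\lambda$ must be even. The sample size is at most exponential in $L$ and, for words, exponentially smaller than $q^L$.

We prove that the first pass opens $(1+o(1))\,p^{-1}\ln(1+np)$ clusters, where $p$ is the probability that two points have squared distance at most $\lambda$. This is a lower bound on the final count for every convex $f$-separable objective, and it is the final count when $f$ grows fast enough. In the latter case, for the spherical and binary sources and exponentially large $np$, the output lies on the rate-distortion curve at distortion $\lambda-\lambda^2/4$. The proof also shows that, under the same parity condition, a random greedy code run to saturation has exactly the Gilbert–Varshamov rate.

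**Highlights**

- The first-pass cluster count is found to a factor $1+o(1)$ for two classes of uniform sources.
- A deterministic inequality limits the clusters opened in all later passes.
- Random sequential packing is tracked by a spectral stability argument.
- Random greedy codes do not exceed the Gilbert–Varshamov rate ($q\ge3$, or $q=2$ with odd designed distance).

## 1. Introduction

DP-means [2] modifies $K$-means by opening a cluster whenever the distortion of a data point exceeds $\lambda$ for every center. To use it, one needs to know how many clusters a given $\lambda$ produces. Kobayashi and Watanabe interpreted $\lambda$ as a maximum distortion and related the number of clusters to the rate-distortion curve in the high-dimensional limit [3]. This view motivated their generalized DP-means [1], which applies an increasing function $f$ to each distortion and approaches maximum distortion minimization when $f$ grows rapidly.

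The difficulty in counting the clusters already appears in the first pass. This pass is the leader algorithm [4], and the centers it opens form a random sequential packing. On words, it is Gilbert's greedy construction of a code [5], carried out in random order. Once almost all of the space is covered, the process runs on an exponentially small set determined by its own history. If that set became structured, it could hold exponentially more centers than a volume calculation predicts.

Lower bounds on packings are well developed. The Gilbert–Varshamov bound has been improved by a linear factor using the sparsity of intersections of balls [8, 9], and semi-random constructions give strong bounds for spherical codes [10]. The random greedy process itself has been simulated [6, 7] and has been analyzed on graphs of large girth [11]. General trajectory estimates usually cover only an initial part of the process and therefore give lower bounds [12]. Following such a process to its natural end has required self-correction, as for the triangle-free process [13, 14].

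We know of no earlier upper bound on the rate of the random greedy code other than bounds valid for all codes. Such bounds cannot give the Gilbert–Varshamov rate in general. For square prime powers $q\ge49$, codes of strictly larger rate exist over a range of distances [15].

In this paper, we prove that the volume calculation is correct for the sources of Section 2.2. The errors of the process obey an approximately linear equation. Its operator inherits from the source the property that all large eigenvalues are positive, and this prevents the errors from growing. For rapidly growing $f$, we obtain the final number of clusters. For the original DP-means, we obtain the first-pass count and only a lower bound on the final count.

The loss caused by drawing codewords from the source is known in lossy compression [16]. Here the codewords are dependent, and the main issue is the upper bound on their number. The high-dimensional failure of $K$-means in [17] is a different phenomenon, concerning its fixed points on noisy mixtures. Two of our tools are standard: martingale reweighting from the semi-random method [18], and the trace method [19].

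Section 2 describes the algorithm and the sources, and Section 3 states the results on clustering. Section 4 analyzes the packing process. Sections 5 and 6 give the limitations and the conclusion. The remaining proofs are in the appendices.

## 2. DP-means

### 2.1. Generalized algorithm

Let $f:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $f(0)=0$. It may depend on $L$ and $n$. We use Algorithm 1 of [1] with the squared distance and exact center updates.

The algorithm starts with one center, which minimizes $\sum_i f(\|x_i-\theta\|^2)$. It then alternates two steps.

1. **Pass.** Visit $x_1,\dots,x_n$ in order. If $\|x_i-\theta_k\|^2>\lambda$ for all $k$, open a cluster with center $x_i$. Otherwise assign $x_i$ to a nearest center.
2. **Update.** Replace the center of each nonempty cluster by a minimizer of $\sum f(\|x_i-\theta\|^2)$, where the sum is over its members.

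As in [1], clusters are never deleted. An empty cluster keeps its center. Linear $f$ gives the original DP-means.

### 2.2. Sources

The data are independent samples from the uniform distribution $\mu$ on a set $\Omega$ of unit vectors with mean zero. For fixed $0<\lambda<2$, put
$$u=1-\frac\lambda2,\qquad D_\lambda=1-u^2=\lambda-\frac{\lambda^2}{4},$$
$$B(x)=\{y\in\Omega:\|x-y\|^2\le\lambda\}=\{y\in\Omega:\langle x,y\rangle\ge u\}.$$
For both sources below, $p=\mu(B(x))$ does not depend on $x$, and standard volume estimates give $p=e^{-(\kappa+o(1))L}$.

**Spherical source.** Here $\Omega$ is the unit sphere in $\mathbb R^L$ and $\kappa=\frac12\ln(1/D_\lambda)$. We set $r_{\max}=\infty$.

**Categorical source.** Fix $q\ge2$, and let $v_1,\dots,v_q$ be the unit vertices of a regular simplex centered at the origin. Set $\Omega=L^{-1/2}\{v_1,\dots,v_q\}^L$. Then $B(x)$ is the Hamming ball of radius
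$$\Delta=\lfloor\rho L\rfloor,\qquad \rho=(1-1/q)\lambda/2 .$$
With $H$ the binary entropy in nats,
$$\kappa=\ln q-H(\rho)-\rho\ln(q-1),$$
which is the Gilbert–Varshamov rate. We set $r_{\max}=\ln q$.

**Assumption 1.** If $q=2$, then $L\to\infty$ through values for which $\Delta$ is even.

This assumption is in force throughout. Limits of random quantities are in probability, and "with high probability" means with probability tending to one as $L\to\infty$.

## 3. Number of clusters

### 3.1. General function $f$

Let $K_1$ be the number of clusters after the first pass. Let $K$ be the number after any update, in particular the last one.

**Theorem 1.** *Consider either source, with $0<\lambda<1$. Suppose that $n\to\infty$ and $L^{-1}\ln n\to r<\infty$.*

*(a) If $r<r_{\max}$, then*
$$K_1=(1+o(1))\,\frac{\ln(1+np)}{p}.$$

*(b) For every $r$, we have $L^{-1}\ln K_1\to\min(r,\kappa)$.*

*(c) With high probability, after every update the average distortion is at most $D_\lambda$, and*
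$$K_1\le K\le K_1+n\,\frac{f(D_\lambda)}{f(\lambda)}.$$

*In particular, (a) and (b) also hold for $K$ if*
$$n f(D_\lambda)\le f(\lambda).\tag{1}$$

The proof is in Appendix B and rests on Section 4.

### 3.2. Examples of function $f$

Both families of [1] satisfy (1) when $\beta$ is a large enough multiple of $\ln n$.

For the power mean, $f(z)=z^\beta$, we have $f(D_\lambda)/f(\lambda)=(1-\lambda/4)^\beta$. Thus $\beta\ge4\lambda^{-1}\ln n$ suffices.

For the log-sum-exp objective, $f(z)=e^{(\beta-1)z}-1$, the ratio is at most $e^{-(\beta-1)\lambda^2/4}$. Thus $\beta\ge1+4\lambda^{-2}\ln n$ suffices.

### 3.3. Relation to the rate-distortion curve

For squared error and unrestricted centers, the rate-distortion functions of the spherical and binary sources on $0<D<1$ are, respectively,
$$R(D)=\frac12\ln\frac1D,\qquad R(D)=\ln2-H\Big(\frac{1-\sqrt{1-D}}2\Big).$$
In both cases $\kappa=R(D_\lambda)>R(\lambda)$.

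**Theorem 2.** *In Theorem 1, take the spherical or binary source and suppose that $r>\kappa$.*

*(a) Fix $D$ with $R(D)<r$, and fix $\varepsilon>0$. With high probability, no set of at most $e^{(R(D)-\varepsilon)L}$ centers has average distortion at most $D$ on the data.*

*(b) Under (1), the average distortion of the output tends to $D_\lambda$, and $L^{-1}\ln K\to R(D_\lambda)$.*

The proof is in Appendix B.

**Remark 1.** In this setting, generalized DP-means under (1) is asymptotically rate-distortion optimal. A target distortion $D<3/4$ is obtained with $\lambda=2(1-\sqrt{1-D})$. On the other hand, Theorems 1(c) and 2(a) show that no convex $f$ gives the rate $R(\lambda)$, even if only nonempty clusters are counted.

## 4. Analysis of cluster generation

### 4.1. Measure of the uncovered set

Set $U_0=\Omega$. While $\mu(U_t)>0$, draw $z_{t+1}$ from $\mu$ conditioned on $U_t$, and put $U_{t+1}=U_t\setminus B(z_{t+1})$. Write $Q_t=(1-p)^t$.

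**Theorem 3.** *Consider either source, with $0<\lambda<2$, and fix $\kappa<r<r_{\max}$. Let $T$ be the largest integer with $pQ_T\ge e^{-rL}$. There is $c>0$ such that, with high probability,*
$$\mu(U_t)=\big(1+O(e^{-cL})\big)\,Q_t\qquad\text{for all }t\le T .$$

Note that
$$p\ge e^{-rL},\qquad pT\le rL.\tag{2}$$

**Corollary 1.** *Fix $q\ge2$ and $0<\rho<1-1/q$. Let $\Delta=\lfloor\rho L\rfloor$, and suppose that $\Delta$ is even if $q=2$. Scan all $q^L$ words in uniformly random order, keeping each word whose Hamming distance from all previously kept words exceeds $\Delta$. If $V$ is the size of a ball of radius $\Delta$, the resulting code $\mathcal C$ satisfies, with high probability,*
$$(1-o(1))\,\frac{q^L}{V}\ln V\ \le\ |\mathcal C|\ \le\ e^{o(L)}\,\frac{q^L}{V}.$$

**Proof.** The kept words have the law of $z_1,z_2,\dots$, with $p=V/q^L$. Theorem 3 gives
$$T\le|\mathcal C|\le T+q^L\mu(U_T)\le\big(rL+3e^{(\ln q-r)L}\big)/p .$$
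Also $pT=(1+o(1))\,(\ln V-(\ln q-r)L)$, and $\ln V$ is of order $L$. Let $r\uparrow\ln q$. ∎

The rest of this section proves Theorem 3. All inequalities are for sufficiently large $L$, and all integrals are with respect to $\mu$.

### 4.2. Properties of the sources

Let $A$ be the operator on $L^2(\mu)$ with kernel $a(x,y)=p^{-1}\mathbf 1\{y\in B(x)\}$. Let $\Pi$ be the projection onto constants, and put $A_0=A-\Pi$.

**Lemma 1.** *There are constants $\alpha\in(0,\sqrt\lambda)$ and $c_0>0$ such that the following hold with $\zeta=e^{-c_0L}$ and $\delta=\zeta pQ_T$.*

*(i) $p\le\zeta$, and $\mu\{y:\|y-x\|\le2\alpha\}\le\delta$ for all $x\in\Omega$.*

*(ii) If $\|x-y\|>\alpha$, then $\mu(B(x)\cap B(y))\le\zeta p$.*

*(iii) There is $\mathcal N\subset\Omega$ of size $e^{O(L^2)}$ such that every $x\in\Omega$ has some $x'\in\mathcal N$ with $\mu(B(x)\triangle B(x'))\le\delta$.*

*(iv) $A_0=\sum_{j\ge1}\omega_j\Pi_j$, where $\Pi,\Pi_1,\Pi_2,\dots$ are mutually orthogonal projections. The rank $d_j$ of $\Pi_j$ is at most $L^{2j}$, and the kernel of $\Pi_j$ is at most $d_j$ in absolute value. Moreover $|\omega_j|\le e^{-c_0\min(j,L)}$, and $\omega_j\to u^j>0$ for each fixed $j$.*

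The proof is in Appendix A. We call $x$ and $y$ *near* if $\|x-y\|\le\alpha$. Near points lie in each other's balls.

Put $m_0=2\lceil\ln^2L\rceil$. Since $\sum_jd_j\omega_j^2\le\iint a^2=1/p$, part (iv) gives
$$\sum_{j\ge1}d_j\omega_j^{m_0}\le\sum_{j=1}^{L}(L^2e^{-c_0m_0})^j+p^{-1}e^{-c_0L(m_0-2)}\le1.\tag{3}$$
Hence the kernel of $A^{m_0}$ is at most $2$.

### 4.3. Derivation of the error equation

Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_t$. A point $x\in U_t$ is covered in the next step with probability
$$h_t(x)=\mu(B(x)\cap U_t)/\mu(U_t).$$
Define
$$S_t=\prod_{s<t}(1-h_s),\qquad g_t=\frac{\mathbf 1_{U_t}}{S_t},\qquad \psi_t=\frac{S_t}{Q_t}-1,$$
with $g_t=0$ outside $U_t$. Then
$$\mathbf 1_{U_t}=Q_t\,g_t\,(1+\psi_t).\tag{4}$$
The function $\psi_{t+1}$ is known at time $t$. Also $\mathbb E_tg_{t+1}=g_t$ as long as $h_t<1$ on $U_t$.

Put $\eta=\zeta^{1/5}$ and consider three conditions.

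- **(C1)** $\mu(B(x)\cap B(y)\cap U_t)\le\zeta^{1/2}pQ_t$ for all $x,y\in\Omega$ that are not near.
- **(C2)** $|\Pi g_t-1|\le\eta$, and $|Ag_t-1|\le\eta$ on $U_t$.
- **(C3)** $|\psi_t|\le\eta^{1/2}$ on $U_t$.

They hold at $t=0$. Let $\sigma$ be the first $t\le T$ at which one of them fails, with $\sigma=T$ if none fails. We show that, with high probability, all three hold at time $\sigma$. Then none fails at any time up to $T$.

Whenever (C2) and (C3) hold, (4) gives
$$\mu(U_t)=(1+O(\eta^{1/2}))\,Q_t,\tag{5}$$
so this will prove Theorem 3. They also give, on $U_t$,
$$\frac{h_t}{p}=\frac{A(g_t+g_t\psi_t)}{\Pi(g_t+g_t\psi_t)}=1+A_0(g_t\psi_t)+O(\eta),\qquad A_0(g_t\psi_t)=O(\eta^{1/2}).$$
Now $1+\psi_{t+1}=(1+\psi_t)(1-h_t)/(1-p)$. Therefore, for $t<\sigma$,
$$\psi_{t+1}=\psi_t-pA_0(g_t\psi_t)+p\,e_t,\qquad |e_t|\le C\eta\quad\text{on }U_t,\tag{6}$$
where $C$ is an absolute constant.

In particular, on $U_t$ we have $h_t=(1+o(1))p$ for $t<\sigma$, and $g_t=(1+o(1))/Q_t$ for $t\le\sigma$. We use these two facts freely.

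A direct iteration of (6) loses a factor $e^{O(pT)}$, which is too large. Section 4.6 reduces this loss to $e^{\varepsilon L}$ with $\varepsilon$ arbitrarily small.

### 4.4. Concentration of the weights

**Lemma 2.** *Let $k\le L^2$ and $t_1,\dots,t_k\le T$. If no two of $y_1,\dots,y_k\in\Omega$ are near, then*
$$\Big|\,\mathbb E\prod_{i}g_{t_i\wedge\sigma}(y_i)-1\Big|\le\zeta^{1/3}.$$

**Proof.** Put $Y_t=\prod_ig_{t\wedge t_i\wedge\sigma}(y_i)$. This process is constant once $t\ge\sigma$ or $Y_t=0$. Otherwise, let $I=\{i:t_i>t\}$. All $y_i$ with $i\in I$ lie in $U_t$, and
$$\frac{\mathbb E_tY_{t+1}}{Y_t}=\frac{1-\mu\big(U_t\cap\bigcup_{i\in I}B(y_i)\big)/\mu(U_t)}{\prod_{i\in I}(1-h_t(y_i))}.$$
By (C1) and the Bonferroni inequalities, the numerator is $1-\sum_Ih_t(y_i)+O(k^2\zeta^{1/2}p)$. The denominator is $1-\sum_Ih_t(y_i)+O(k^2p^2)$. The ratio is therefore $1+O(k^2\zeta^{1/2}p)$. By (2), $\mathbb EY_T=1+O(L^5\zeta^{1/2})$. ∎

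For an arbitrary tuple, scan the indices in order. Call $i$ *tied* if $y_i$ is near an earlier point whose index is not tied. If there are $j$ tied indices, bound their weights by $2/Q_T$ and apply Lemma 2 to the others. This gives
$$\mathbb E\prod_ig_{t_i\wedge\sigma}(y_i)\le2\,(2/Q_T)^j.\tag{7}$$

**Lemma 3.** *With high probability, (C1) and (C2) hold at time $\sigma$.*

**Proof.** *Condition (C1).* Fix a set $W$ with $\mu(W)\le3\zeta p$, and let $k=L^2$. Integrate (7) over $W^k$, starting with the last variable. The values that make a variable tied have measure at most $k\delta$. Hence
$$\mathbb E\Big(\int_Wg_\sigma\Big)^k\le2\Big(3\zeta p+\frac{2k\delta}{Q_T}\Big)^k\le2(5k\zeta p)^k .$$
By Markov's inequality, $\int_Wg_\sigma\le\zeta^{1/2}p/4$ except with probability at most $e^{-c_0L^3/3}$.

Take a union bound over all sets $W=B(x')\cap B(y')$ with $x',y'\in\mathcal N$ and $\mu(W)\le3\zeta p$. If $x$ and $y$ are not near, then $B(x)\cap B(y)$ differs from one such $W$ by measure at most $2\delta$. Consequently,
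$$\mu(B(x)\cap B(y)\cap U_\sigma)\le2Q_\sigma\int_Wg_\sigma+2\delta\le\zeta^{1/2}pQ_\sigma .$$

*Condition (C2).* Let $b=a(x',\cdot)$ with $x'\in\mathcal N$, or let $b=1$. Put
$$Z_t=\int bg_t,\qquad J_t=\int_{B(z_{t+1})}\frac{bg_t}{1-h_t}.$$
Stop at $\sigma$, or earlier if $Z_t>2$. Before stopping,
$$Z_{t+1}-Z_t=\mathbb E_tJ_t-J_t,\qquad 0\le J_t\le4,\qquad \mathbb E_tJ_t\le4p .$$
Let $\bar J_t=J_t\mathbf 1\{J_t\le3\zeta^{1/2}\}$. If $b=1$, then $J_t\le3p$, so $\bar J_t=J_t$. If $b=a(x',\cdot)$, then (C1) gives $J_t\le2\zeta^{1/2}$ unless $z_{t+1}$ is near $x'$. In both cases,
$$0\le\mathbb E_t(J_t-\bar J_t)\le4\delta/\mu(U_t)\le8\zeta p .$$

We use Freedman's inequality [20]. A martingale that starts at $0$, has increments at most $b_0$ in absolute value, and has total conditional variance at most $v$ leaves $[-y,y]$ with probability at most $2\exp(-y^2/(2v+2b_0y))$.

Apply it to the stopped sum $\sum_t(\mathbb E_t\bar J_t-\bar J_t)$, with $b_0=3\zeta^{1/2}$, $v=12\zeta^{1/2}rL$ and $y=\eta/4$. The failure probability is doubly exponentially small, so we may take a union bound over all $b$. On the resulting event, as long as $\bar J_s=J_s$ for all $s<t$,
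$$|Z_t-1|\le\eta/4+8\zeta rL\le\eta/2 .$$
In particular, the additional stopping rule is not triggered during that time. This settles $b=1$.

Now let $x\in U_\sigma$, and choose $x'$ by Lemma 1(iii). None of $z_1,\dots,z_\sigma$ lies in $B(x)$, so none is near $x$. By (C1), the jumps for $b=a(x',\cdot)$ satisfy
$$J_t\le2\zeta^{1/2}+2\delta/(pQ_T)\le3\zeta^{1/2}\qquad(t<\sigma).$$
No truncation occurs, and $|Ag_\sigma(x)-1|\le\eta/2+2\zeta\le\eta$. ∎

### 4.5. Spectrum on the uncovered set

**Lemma 4.** *For every constant $\tau\in(0,1)$, there is a decomposition $A_0=A_1+A_2$ with the following properties. The operator $A_1$ is positive semidefinite, and its kernel is at most $M-1$ in absolute value, where $M=L^{O(1)}$. With high probability, the operator norms on $L^2(\mu)$ satisfy*
$$\|g_t^{1/2}A_2\,g_s^{1/2}\|\le\tau\qquad\text{for all }s,t\le\sigma .$$

**Proof.** Put $\tau_0=\tau/12$, and choose a constant $j_0$ with $e^{-c_0j_0}\le\tau_0^2$. Let $A_1=\sum_{j\le j_0}\omega_j\Pi_j$. Lemma 1(iv) gives the stated properties of $A_1$. With $m=\lceil\sqrt L\rceil$, (3) gives
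$$\operatorname{tr}A_2^{2m}\le\tau_0^{2(2m-m_0)}\le\tau_0^{3m}.$$

The kernel $a_2$ of $A_2$ satisfies $|a_2|\le(M+1)w$, where $w=(a+M)/(M+1)$. The kernel $w$ is symmetric, Markov and at most $1/p$. Its $m_0$-th power is a convex combination of $A^{m_0}$ and $\Pi$. Hence every power of $w$ of order at least $m_0$ has kernel at most $2$.

Fix $s,t\le T$ and put $X=g_{t\wedge\sigma}^{1/2}A_2\,g_{s\wedge\sigma}^{1/2}$. Then
$$\mathbb E\operatorname{tr}(XX^*)^m=\int\prod_{i=1}^{2m}a_2(y_i,y_{i+1})\ \mathbb E\prod_{i=1}^{2m}g_{t_i\wedge\sigma}(y_i),$$
where $y_{2m+1}=y_1$ and the $t_i$ alternate between $t$ and $s$. Let $I_j$ be the integral of $\prod_iw(y_i,y_{i+1})$ over the tuples with exactly $j$ tied indices. By Lemma 2 and (7),
$$\big|\mathbb E\operatorname{tr}(XX^*)^m-\operatorname{tr}A_2^{2m}\big|\le(M+1)^{2m}\Big(\zeta^{1/3}I_0+2\sum_{j\ge1}(2/Q_T)^jI_j\Big).\tag{8}$$
We have $I_0\le2$.

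For $j\ge1$, specify the tied indices and, for each of them, an earlier untied index to which it is near. There are at most $(2m)^{2j}$ such patterns. A pattern is a union of disjoint stars with $j$ edges in total. Any two points of one star are within distance $2\alpha$.

Suppose that the cycle has been cut into a path containing all the stars. Retain only the requirement that each member of a star is within $2\alpha$ of the first member of that star along the path. Integrate from the end of the path. An unconstrained variable contributes $1$. Each of the $j$ constrained variables contributes at most $\delta/p=\zeta Q_T$. The path integral is thus at most $(\zeta Q_T)^j$.

We can always cut the cycle by bounding one factor $w$ by $1/p$. If $j\le L^{1/4}$, there is a better cut. The at most $2j$ indices of the stars leave an arc with at least $m/j\ge m_0$ edges and no star index in its interior. Integrating out this interior costs a factor at most $2$. Therefore, using (2),
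$$\sum_{j\ge1}(2/Q_T)^jI_j\le2\sum_{j\ge1}(8m^2\zeta)^j+\frac1p\sum_{j>L^{1/4}}(8m^2\zeta)^j=O(L\zeta).$$

Since $(M+1)^{2m}=e^{O(\sqrt L\ln L)}$, the right side of (8) is at most $\tau_0^{3m}$. Markov's inequality gives $\mathbb P(\|X\|>\tau_0)\le2\tau_0^m$.

Take a union bound over the $O(L^2)$ pairs $s,t$ that are multiples of $\lfloor1/p\rfloor$. If $t\le\sigma$ and $t'$ is the largest such multiple not exceeding $t$, then $U_t\subset U_{t'}$ and $Q_{t'}\le3Q_t$. Hence $g_t\le12g_{t'}$, and the bound extends to all $s,t\le\sigma$ with $12\tau_0=\tau$. ∎

### 4.6. Guarantee of stability

It remains to prove (C3) at time $\sigma$. Choose a constant $\varepsilon>0$ so small that, with $\ell=\lceil\varepsilon L\rceil+1$,
$$\sum_{i\le\ell}\frac{(3rL)^i}{i!}\le\Big(\frac{3erL}{\ell}\Big)^{\ell}\le\eta^{-1/10}.\tag{9}$$
This is possible because $\varepsilon\ln(3er/\varepsilon)\to0$ as $\varepsilon\to0$. Next choose a constant $\tau$ so small that
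$$\tau^{\ell-1}\le p,\qquad e^{3\tau rL/2}\le\eta^{-1/10}.\tag{10}$$
Apply Lemma 4 with this $\tau$. Define
$$\|\varphi\|_t^2=\int g_t\varphi^2,\qquad |\varphi|_t=\sup_{U_t}|\varphi| .$$

#### 4.6.1. Mean square bound

Let $\sigma'$ be the first $t\le\sigma$ with $\|g_t^{1/2}A_2g_t^{1/2}\|>\tau$, or $\sigma$ if there is none. This is a stopping time, and $\sigma'=\sigma$ with high probability.

For $t<\sigma'$, positivity of $A_1$ gives
$$\langle g_t\psi_t,A_0(g_t\psi_t)\rangle\ge-\tau\|\psi_t\|_t^2 .$$
Since $\psi_{t+1}$ is known at time $t$, we have $\mathbb E_t\|\psi_{t+1}\|_{t+1}^2=\|\psi_{t+1}\|_t^2$. Square (6), and use $2\psi_te_t\le\tau\psi_t^2+e_t^2/\tau$ and $p\le\eta$. We obtain
$$\mathbb E_t\|\psi_{t+1}\|_{t+1}^2\le(1+3\tau p)\|\psi_t\|_t^2+C'p\eta^2,$$
where $C'$ depends only on $\tau$. Thus
$$(1+3\tau p)^{-t}\|\psi_t\|_t^2+C'p\eta^2(T-t),$$
stopped at $\sigma'$, is a nonnegative supermartingale. It starts at $O(L\eta^2)$, so it exceeds $L^2\eta^2$ with probability $O(1/L)$. By (2) and (10), with high probability,
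$$\|\psi_t\|_t\le L\eta^{9/10}\qquad\text{for all }t\le\sigma.\tag{11}$$

#### 4.6.2. Uniform bound

Work on the event where Lemma 4 and (11) hold. Write $P_s\varphi=A_0(g_s\varphi)$. Define $P'_s$ and $P''_s$ in the same way with $A_1$ and $A_2$. For $s<t\le\sigma$, condition (C2), the kernel bounds and Lemma 4 give
$$|P_s\varphi|_t\le3|\varphi|_s,\qquad |P_s'\varphi|_t\le2M\|\varphi\|_s,$$
$$\|P_s''\varphi\|_t\le\tau\|\varphi\|_s,\qquad |P_s''\varphi|_t\le4Mp^{-1}\|\varphi\|_s .$$
For $\sigma>s_1>\dots>s_\ell$, we have the telescoping identity
$$P_{s_1}\cdots P_{s_\ell}=P''_{s_1}\cdots P''_{s_\ell}+\sum_{i=1}^{\ell}P_{s_1}\cdots P_{s_{i-1}}\,P'_{s_i}\,P''_{s_{i+1}}\cdots P''_{s_\ell}.$$
Together with (10), it yields
$$|P_{s_1}\cdots P_{s_\ell}\varphi|_\sigma\le\big(4Mp^{-1}\tau^{\ell-1}+M3^\ell\big)\|\varphi\|_{s_\ell}\le5M3^\ell\|\varphi\|_{s_\ell}.\tag{12}$$

Summing (6) gives, on $U_t$ and for $t\le\sigma$,
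$$\psi_t=E_t-p\sum_{s<t}P_s\psi_s,\qquad E_t=p\sum_{s<t}e_s,\qquad |E_t|_t\le CrL\eta .$$
The function $P_s\psi_s$ depends only on the values of $\psi_s$ on $U_s$, so we may substitute this identity into itself. With $s_0=\sigma$,
$$\psi_\sigma=\sum_{i=0}^{\ell-1}(-p)^i\sum_{s_0>\dots>s_i}P_{s_1}\cdots P_{s_i}E_{s_i}+(-p)^\ell\sum_{s_0>\dots>s_\ell}P_{s_1}\cdots P_{s_\ell}\psi_{s_\ell}.$$
There are at most $T^i/i!$ choices of $s_1>\dots>s_i$. Equations (2), (9), (11) and (12) now give
$$|\psi_\sigma|_\sigma\le\eta^{-1/10}\big(CrL\eta+5ML\eta^{9/10}\big)=L^{O(1)}\eta^{4/5}<\eta^{1/2}.$$
So (C3) holds at time $\sigma$ with high probability. Together with Lemma 3 and (5), this proves Theorem 3. ∎

## 5. Discussion: scope of the results

For the original DP-means with $r>\kappa$, the upper bound in Theorem 1(c) is too weak to determine the final exponent. We have not excluded that later passes open exponentially more clusters than the first.

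Assumption 1 is used for the positivity in Lemma 1(iv). If $q=2$ and $\Delta$ is odd, the parity character has an eigenvalue tending to $-u$, and the argument of Section 4.6.1 fails.

We do not treat concave $f$, nonuniform sources, or saturation on the sphere.

## 6. Conclusion

For the spherical and categorical sources of Section 2.2, we determined the number of clusters opened in the first pass of DP-means. Under (1), this is asymptotically the final number. For the spherical and binary sources with $r>\kappa$, the output then lies on the rate-distortion curve at distortion $\lambda-\lambda^2/4$. The same analysis shows that random greedy codes have the Gilbert–Varshamov rate under Assumption 1. Controlling the later passes for linear $f$ remains open.

## Appendix A. Proof of Lemma 1

### A.1. Volumes and nets

Recall that $\delta\ge\zeta e^{-rL}$. As $\alpha\to0$, the exponential decay rate of $\mu\{y:\|y-x\|\le2\alpha\}$ tends to $r_{\max}>r$. This gives (i) for small $\alpha$ and $c_0$. We decrease $c_0$ below when necessary.

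For (ii), note that
$$B(x)\cap B(y)\subset\{z:\langle z,x+y\rangle\ge2u\}.$$
On the sphere, $\|x+y\|^2\le4-\alpha^2$. The right side is then contained in a cap with threshold $u/\sqrt{1-\alpha^2/4}>u$, whose measure is exponentially smaller than $p$.

For a uniform word $z$, write $\langle z,x\rangle=L^{-1}\sum_l\xi_l$ and $\langle z,y\rangle=L^{-1}\sum_l\xi'_l$. By Cramér's theorem, $\kappa=\gamma u-\ln\mathbb Ee^{\gamma\xi_1}$ for some $\gamma>0$. In each coordinate where $x$ and $y$ differ, the strict Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\gamma(\xi_l+\xi_l')/2}\le e^{-c}\,\mathbb Ee^{\gamma\xi_1}$$
for a constant $c>0$. There are at least $\alpha^2L/4$ such coordinates. Chernoff's bound gives $\mu(B(x)\cap B(y))\le e^{-(\kappa+c\alpha^2/4)L}$, which proves (ii).

For (iii), take $\mathcal N=\Omega$ in the categorical case. On the sphere, one coordinate has density $O(\sqrt L)$, so $\mu(B(x)\triangle B(x'))=O(\sqrt L\,\|x-x'\|)$. A Euclidean net of mesh $\delta/L=e^{-O(L)}$ suffices, and it has $e^{O(L^2)}$ points.

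### A.2. Eigenvalues

It suffices to find a decomposition with the stated rank and kernel bounds such that $\omega_j\to u^j$ for fixed $j$ and
$$|\omega_j|\le C\vartheta^j+e^{-cL}\tag{13}$$
for constants $C,c>0$ and $\vartheta<1$. The eigenvalue bound in (iv) then follows from the limit for bounded $j$ and from (13) for the other $j$.

*Spherical source.* Let $\Pi_j$ project onto the spherical harmonics of degree $j$. Then $d_j\le L^j$, and the addition theorem bounds the kernel by $d_j$. The Funk–Hecke formula and Laplace's integral for the Gegenbauer polynomials [21] give
$$\omega_j=\mathbb E\big(Y+\mathrm i\sqrt{1-Y^2}\,\xi\big)^j .$$
Here $Y=\langle x,y\rangle$ for $y$ uniform in $B(x)$, and $\xi$ is a coordinate of an independent uniform unit vector in $\mathbb R^{L-1}$.

The variables $Y$ and $\xi$ converge to $u$ and $0$, and fixed deviations have exponentially small probability. The expression in parentheses has modulus at most $1$, and at most $(1+u)/2$ outside an exponentially unlikely event. Both the limit and (13) follow.

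*Categorical source.* Identify $\Omega$ with $\mathbb Z_q^L$, and let $\Pi_j$ project onto the characters of weight $j$. Then $d_j=\binom Lj(q-1)^j$, and the kernel is bounded by $d_j$. The eigenvalue $\omega_j$ is the mean of such a character $\chi$ over the ball of radius $\Delta$ about $0$.

A uniform point of this ball has weight $(\rho+o(1))L$. Any fixed number of its coordinates are therefore asymptotically independent, and $\omega_j\to(1-\rho q/(q-1))^j=u^j$.

Let $V=pq^L$, and let $|y|$ denote Hamming weight. Dividing the identity
$$\sum_y\chi(y)z^{|y|}=(1+(q-1)z)^{L-j}(1-z)^j$$
by $1-z$ gives
$$V\omega_j=[z^\Delta]\ (1+(q-1)z)^{L-j}(1-z)^{j-1}.\tag{14}$$
Put $z_0=\rho/((q-1)(1-\rho))$ and $Z=1+(q-1)z_0$. Stirling's formula gives
$$V\ge\binom L\Delta(q-1)^\Delta\ge cL^{-1/2}z_0^{-\Delta}Z^L .$$
Apply Cauchy's formula to (14) on the circle $z=z_0e^{\mathrm i\phi}$, $|\phi|\le\pi$. On this circle, $|1+(q-1)z|/Z\le e^{-c\phi^2}$.

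If $q\ge3$, then $|1-z|/Z\le(1+z_0)/Z=:\vartheta_0<1$. Hence
$$|\omega_j|\le C\vartheta_0^{\,j}\sqrt{L/(L-j+1)}\le C\vartheta_0^{\,j}\sqrt j,$$
which implies (13).

If $q=2$, replacing $z$ by $-z$ in (14) gives $\omega_{L+1-j}=(-1)^\Delta\omega_j=\omega_j$. We merge the eigenspaces of weights $j$ and $L+1-j$, and keep the indices $j\le(L+1)/2$. The merged rank is at most $\binom{L+1}j\le L^{2j}$.

The polynomial in (14) is now $(1+z)^{L+1-2j}(1-z^2)^{j-1}$. On the circle, $|1-z^2|/Z^2\le(1+z_0^2)/(1+z_0)^2=:\vartheta_0<1$. Hence
$$|\omega_j|\le C\vartheta_0^{\,j}\sqrt{L/(L+2-2j)}\le C\vartheta_0^{\,j}\sqrt{2j},$$
which again implies (13). ∎

## Appendix B. Proofs of the clustering theorems

### B.1. Proof of Theorem 1

*Initial center.* Let $\bar x$ be the sample mean and $\theta$ the initial center. Jensen's inequality and comparison with the origin give
$$f(1-2\langle\bar x,\theta\rangle+\|\theta\|^2)\le\frac1n\sum_if(\|x_i-\theta\|^2)\le f(1).$$
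Thus $\|\theta\|\le2\|\bar x\|$, and $\mathbb E\|\bar x\|^2=1/n\to0$. Since $\lambda<1$, with high probability every point of $\Omega$ has squared distance greater than $\lambda$ from $\theta$.

Extend the data to an infinite independent sequence. Call a point a *seed* if it lies in no ball $B(z)$ about an earlier seed $z$. On the preceding event, $K_1-1$ is the number of seeds among the first $n$ points.

The seeds have the law of $z_1,z_2,\dots$ in Section 4.1. Given the seeds, the waiting times between them are independent geometric variables with success probabilities $\mu(U_t)$.

*Part (a).* Put $K^*=p^{-1}\ln(1+np)$, which tends to infinity. Apply Theorem 3 with a parameter $r'$ such that $\max(r,\kappa)<r'<r_{\max}$. Then
$$pT=(r'-\kappa+o(1))L,\qquad pK^*=(\max(r-\kappa,0)+o(1))L.$$
So $\lceil(1+\varepsilon)K^*\rceil\le T$ for small $\varepsilon>0$.

Let $\nu_t$ be the index of the $t$-th seed. On the event of Theorem 3, for $t\le T$, its conditional mean is
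$$\sum_{s<t}\frac1{\mu(U_s)}=(1+o(1))\,\frac{Q_t^{-1}-1}{p}.$$
Its conditional variance is at most $2/Q_t$ times this mean. The ratio of the variance to the squared mean is thus $O(p/(1-Q_t))=O(p+1/t)$. By Chebyshev's inequality, $\nu_t=(1+o(1))(Q_t^{-1}-1)/p$ whenever $t\to\infty$.

For $t=\lceil(1+\varepsilon)K^*\rceil$, we have
$$Q_t^{-1}-1\ge(1+np)^{1+\varepsilon}-1\ge(1+\varepsilon)np .$$
For $t=\lfloor(1-\varepsilon)K^*\rfloor$, we have
$$Q_t^{-1}-1\le(1+np)^{1-\varepsilon/2}-1\le(1-\varepsilon/2)np .$$
With high probability, $n$ lies between the two corresponding values of $\nu_t$. This proves (a).

*Part (b).* For $r<r_{\max}$, this follows from (a). The case $r\ge r_{\max}$ occurs only for words. There the lower bound follows by applying (a) to an initial segment of the data. The upper bound follows from Corollary 1, which bounds the total number of seeds.

*Part (c).* After the first pass, each point $x_i$ is assigned to a seed $z$ with $\langle x_i,z\rangle\ge u$. Hence
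$$\|x_i-uz\|^2\le1-2u^2+u^2=D_\lambda .$$
Let $c(i)$ be the label of $x_i$, and put $\Phi=\sum_if(\|x_i-\theta_{c(i)}\|^2)$. Since $uz$ is a candidate center, $\Phi\le nf(D_\lambda)$ after the first update.

No later reassignment or update increases $\Phi$. Opening a cluster decreases $\Phi$ by at least $f(\lambda)$. As $\Phi\ge0$, at most $nf(D_\lambda)/f(\lambda)$ further clusters are opened. Jensen's inequality turns $\Phi\le nf(D_\lambda)$ into the bound on the average distortion. ∎

### B.2. Proof of Theorem 2

If $\|x\|=1$ and $\|x-\theta\|^2\le D'<1$, then $\langle x,\theta/\|\theta\|\rangle\ge\sqrt{1-D'}$. Uniformly over unit vectors $v$,
$$\mu\{x:\langle x,v\rangle\ge\sqrt{1-D'}\}\le e^{-(R(D')-o(1))L}.\tag{15}$$
On the sphere, this is the estimate for the volume of a cap. For binary words, concavity of $y\mapsto\ln\cosh\sqrt y$ gives
$$\mathbb Ee^{\gamma L\langle x,v\rangle}=\prod_l\cosh(\gamma\sqrt L\,v_l)\le(\cosh\gamma)^L,$$
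and (15) follows from Chernoff's bound.

For (a), choose $D'>D$ with $R(D')>R(D)-\varepsilon$, and let $k=\lfloor e^{(R(D)-\varepsilon)L}\rfloor$. By (15), every union of $k$ balls of squared radius $D'$ has measure $o(1)$, uniformly in the centers.

These unions form a class of VC dimension $O(Lk\ln(2k))=o(n)$ [22]. By the Vapnik–Chervonenkis inequality, their empirical and true measures differ by $o(1)$, uniformly over the class. Hence every set of at most $k$ centers has average distortion at least $(1-o(1))D'>D$.

For (b), Theorem 1 gives $L^{-1}\ln K\to\kappa=R(D_\lambda)$ and average distortion at most $D_\lambda$. Applying (a) with $D<D_\lambda$ arbitrarily close to $D_\lambda$ gives the matching lower bound on the distortion. ∎
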